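# Global Convergence of Three-Term Conjugate Gradient Methods with a Wolfe-Type Line Search and Non-Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du and Chen proved that a descent three-term conjugate gradient method with their Wolfe-type line search gives $\liminf\|g_k\|=0$ if the objective is bounded below, its gradient is Lipschitz continuous, the third term obeys two bounds, and $\sum\|d_k\|^{-2}=\infty$. We extend this theorem to gradients with an arbitrary modulus of continuity. When $\beta_k\ge0$ and $\|d_k\|\le D_k$ for a nondecreasing sequence with $\sum D_k^{-2}=\infty$, the modulus is irrelevant, and the conclusion holds for every continuously differentiable function with a bounded level set. For objectives bounded below in three or more variables, we determine for each modulus exactly which bounds on $\|d_k\|$ guarantee convergence, both for $\beta_k\ge0$ and for $\beta_k$ of either sign. The modulus-free result fails under the strong Wolfe line search.

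**AMS Subject Classification:** 90C30, 65K05

**Key Words:** unconstrained optimization, line search, conjugate gradient method, modulus of continuity

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. Conjugate gradient methods for the problem
$$\min_{x\in R^n}f(x)$$
start from a point $x_1$ and generate
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1}$$
$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}+w_k\quad(k\ge2), \tag{2}$$
where $g_k=g(x_k)$. Two-term methods have $w_k=0$; an example is the Fletcher–Reeves method [7], with $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. In the three-term methods of Beale [2] and Powell [12], $w_k=\gamma_kd_t$, where $d_t$ is the latest restart direction. By global convergence we mean
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3}$$

Dai et al. [5] showed that, for a function bounded below with Lipschitz gradient, a two-term descent method with strong Wolfe steps satisfies (3) whenever
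$$\sum_k\frac1{\|d_k\|^2}=\infty. \tag{4}$$
Dai and Yuan [4] treated three-term methods under the same line search. Dai [3] later gave a criterion for two-term methods with Wolfe steps in terms of the products $\beta_2\cdots\beta_k$. Du and Chen [6] used the Wolfe-type line search
$$f(x_{k+1})-f(x_k)\le-\rho\alpha_k^2\|d_k\|^2, \tag{5}$$
$$g_{k+1}^Td_k\ge-2\sigma\alpha_k\|d_k\|^2, \tag{6}$$
with $0<\rho<\sigma<1$. Their main theorem derives (3) from (4) for descent directions whose third term satisfies
$$\|w_k\|\le\sigma_1\|g_k\|,\qquad g_k^Tw_k\le\sigma_2|\beta_kg_k^Td_{k-1}|. \tag{7}$$

All these results assume a Lipschitz gradient. Li, Ni and Zhang [11] avoid this assumption by truncating $\beta_k$ so that the angle between $d_k$ and $-g_k$ stays bounded away from $\pi/2$. Their directions satisfy $\|d_k\|=O(\|g_k\|)$, whereas (4) allows $\|d_k\|$ to grow like $\sqrt k$.

How fast may the directions grow when the gradient is not Lipschitz continuous? We answer this question for descent methods satisfying (5)–(7) on functions bounded below.

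- Theorem 1 gives a convergence criterion for every modulus of continuity. Its Lipschitz case contains Theorem 1 of [6].
- Theorem 2 shows that, if $\beta_k\ge0$, every nondecreasing bound on $\|d_k\|$ permitted by (4) still guarantees (3), whatever the modulus. It also bounds a weighted count of the iterations with $\|g_k\|\ge\varepsilon$.
- Theorem 3 gives, for $n\ge3$, necessary and sufficient conditions on a bound for $\|d_k\|$. For example, with a $\nu$-Hölder gradient, the bound $\|d_k\|\le k^p$ guarantees (3) exactly for $p\le\nu/2$ if the sign of $\beta_k$ is free, and exactly for $p\le1/2$ if $\beta_k\ge0$.
- Theorem 4 shows that Theorem 2 is false for strong Wolfe steps, for every Hölder exponent below one.

Section 2 contains the assumptions and lemmas, Section 3 the theorems, and Section 4 some comments on their scope.

## 2. Preliminaries

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\min\{1,t\}\le\omega(t)$, and $\omega(Mt)\le M\omega(t)$ for $M\ge1$. Our assumptions on the objective are as follows.

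**(a)** $f$ is bounded below on $L_0=\{x: f(x)\le f(x_1)\}$.

**(b$_\omega$)** There is $L>0$ such that $\|g(x)-g(y)\|\le L\omega(\|x-y\|)$ for all $x,y\in L_0$.

The Lipschitz case is $\omega(t)=t$. A uniformly continuous map on a convex set has a concave modulus of continuity. Hence (b$_\omega$) holds for some $\omega$ if $g$ is uniformly continuous on the convex hull of $L_0$. In particular, if $L_0$ is bounded, both assumptions hold for a suitable $\omega$.

Fix $0<\rho<\sigma<1$ and $\sigma_1,\sigma_2\ge0$. A *run* is an infinite sequence (1), (2) that satisfies $g_k^Td_k<0$ and (5)–(7). The vectors $w_k$ are otherwise arbitrary. The line search is feasible under (a) alone [6, Lemma 1], since a minimizer of $f(x_k+\alpha d_k)+\rho\alpha^2\|d_k\|^2$ over $\alpha\ge0$ is positive and satisfies (5), (6).

Write
$$u_k=\frac{d_k}{\|d_k\|},\qquad a_k=\frac1{\|d_k\|},\qquad s_k=\alpha_k\|d_k\|,\qquad \Delta=f(x_1)-\inf f .$$
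Under (a), every run lies in $L_0$ and satisfies
$$\sum_{k\ge1}s_k^2\le\frac\Delta\rho,\qquad g_k^Tu_k<0,\qquad g_{k+1}^Tu_k\ge-2\sigma s_k. \tag{8}$$

An *interval* is a set of integers $I=\{p,\dots,q\}$ with $2\le p\le q$, and $|I|$ is its cardinality. For a sequence $y$ we put $y(I)=\sum_{j\in I}y_j$. We also put $S(I)=s_{p-1}+\dots+s_q$. An interval is *admissible* if it has one element or if $\beta_j\ge0$ for all $j\in I$.

**Lemma 1** (Hardy and Littlewood [10]). *Let $y_k\ge0$ for $k\ge2$, and let $y_k^*=\sup_{I\ni k}y(I)/|I|$. Then $\sum(y_k^*)^2\le16\sum y_k^2$.*

The next lemma is the main estimate. Its one-element case adapts the argument of [5], [6]. For longer intervals we use the recursion for $u_k$, from which Gilbert and Nocedal [8] deduced that the directions turn slowly when $\beta_k\ge0$. We need a bound in the opposite sense: the turns accumulate, and they cannot continue unless the iterates move.

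**Lemma 2.** *Consider a run under (a), (b$_\omega$), and let*
$$K=16(1+\sigma_1)(1+\sigma_2)(2+\sigma_2),\qquad C=K(L+2).$$
*If $I$ is admissible, $k\in I$ and $0<\varepsilon\le\min\{1,\|g_k\|\}$, then*
$$S(I)\ge\omega^{-1}\Big(\frac{\min\{\varepsilon,\varepsilon^2a(I)\}}C\Big). \tag{9}$$

*Proof.* Let $I=\{p,\dots,q\}$, $S=S(I)$ and $G=\|g_k\|$. We may assume $S<1$. Then
$$E:=(L+2)\omega(S)\ge L\omega(S)+2\sigma S.$$
It suffices to prove $\min\{G,G^2a(I)\}\le KE$, so suppose that $KE<G$. With $b=2(1+\sigma_1)$, this gives
$$(2+\sigma_2)bE\le\frac G{8(1+\sigma_2)}. \tag{10}$$
Any two of $g_{p-1},\dots,g_{q+1}$ differ by at most $L\omega(S)$. Thus $G/2\le\|g_j\|\le2G$ for $j\in I$. Comparing $g_i$ with $g_j$ and with $g_{j+1}$ in (8), we also get
$$|g_i^Tu_j|\le E\qquad(i\in I,\ p-1\le j\le q). \tag{11}$$

For $j\in I$ let $v_j=g_j-w_j$ and $\lambda_j=\beta_j\|d_{j-1}\|/\|d_j\|$. By (2) and (7),
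$$u_j=\lambda_ju_{j-1}-a_jv_j,\qquad\|v_j\|\le bG,\qquad\big||\lambda_j|-1\big|\le bGa_j. \tag{12}$$
Put $V_j=a_jg_j^Tv_j$ and $B_j=\lambda_jg_j^Tu_{j-1}$. Since $V_j-B_j=-g_j^Tu_j$, relations (7), (8) and (11) yield
$$V_j\ge a_j\|g_j\|^2-\sigma_2|B_j|,\qquad0<V_j-B_j\le E. \tag{13}$$

*Case 1: $I=\{k\}$.* By (10)–(13),
$$a_kG^2\le E+(1+\sigma_2)|B_k|\le E+(1+\sigma_2)(1+bGa_k)E\le(2+\sigma_2)E+\tfrac18a_kG^2 .$$
Hence $a_kG^2\le KE$.

*Case 2: $\lambda_j\ge0$ for all $j\in I$.* If $B_j\ge0$, then $|B_j|<V_j$, and (13) gives $(1+\sigma_2)V_j\ge a_j\|g_j\|^2$. If $B_j<0$, then (8) and (12) give
$$|B_j|\le2\sigma s_{j-1}\lambda_j\le2\sigma s_{j-1}+bGEa_j .$$
In either event,
$$V_j\ge\frac{a_jG^2}{4(1+\sigma_2)}-\sigma_2(2\sigma s_{j-1}+bGEa_j).$$
Let $h_j=g_k^Tu_j$. Using (11), (12) and then (10), we find
$$\begin{aligned}
h_{j-1}-h_j&=V_j+a_j(g_k-g_j)^Tv_j+(1-\lambda_j)h_{j-1}\\
&\ge V_j-2bGEa_j\ \ge\ \frac{a_jG^2}{8(1+\sigma_2)}-2\sigma\sigma_2s_{j-1}.
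\end{aligned}$$
Sum over $j\in I$. The left side telescopes to at most $2E$, so
$$G^2a(I)\le8(1+\sigma_2)(2+\sigma_2)E\le KE.\qquad\square$$

For the converse results we prescribe the iterates and gradients first and fit a function afterwards, as in Powell [13]. The function is supplied by the Whitney–Glaeser extension theorem ([9]; see [1, Section 4] for the bounded version).

**Lemma 3.** *Let $X\subset R^n$, and let $F:X\to R$ and $H:X\to R^n$ be bounded. Suppose that, for some $M$ and all $x,y\in X$,*
$$\|H(x)-H(y)\|\le M\omega(\|x-y\|),$$
$$|F(y)-F(x)-H(x)^T(y-x)|\le M\|x-y\|\,\omega(\|x-y\|).$$
*Then there is a bounded $f\in C^1(R^n)$ with $f=F$ and $\nabla f=H$ on $X$, whose gradient satisfies the inequality in (b$_\omega$) on all of $R^n$.*

**Lemma 4.** *Let $e_k\in\{-1,1\}$, $s_k>0$ and $\delta_k>0$ be given for $k\ge1$, with $\sum\delta_k<\infty$. Let $\theta_k\in(0,1]$ and $t_k\in[0,\theta_k]$ be given for $k\ge2$. Put*
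$$\varphi_1=0,\quad\varphi_k=\varphi_{k-1}+e_k\theta_k,\quad r_k=\sqrt2\sin\frac{\theta_k}2\in\Big[\frac{\theta_k}2,\theta_k\Big],\quad S_{ij}=\sum_{l=i}^{j-1}s_l .$$
*Suppose that, for some $M$ and all $1\le i<j$,*

- (H1) $S_{ij}\le M\big|\sum_{l=i}^{j-1}e_ls_l\big|$;
- (H2) $\theta_j\le M\omega(\min\{s_{j-1},s_j\})$;
- (H3) $\min\{1,|\varphi_j-\varphi_i|\}\le M\omega(S_{ij})$;
- (H4) $\delta_i\le Ms_i\omega(s_i)$.

*Then for each $\eta>0$ there are a function $f$ on $R^3$ satisfying (a), (b$_\omega$) and a sequence (1), (2) with $w_k=0$, such that $\|g_1\|=\eta$, $\alpha_k\|d_k\|=s_k$ and $f(x_k)-f(x_{k+1})=\delta_k$. For $k\ge2$,*
$$\|g_k\|\ge\frac\eta2,\qquad\|d_k\|=\frac\eta{r_k},\qquad g_k^Tu_{k-1}=\eta t_k, \tag{14}$$
$$-g_k^Tu_k=\eta\Big[r_k\Big(1-\frac{r_k^2}4\Big)-e_ke_{k-1}t_k\Big(1-\frac{r_k^2}2\Big)\Big], \tag{15}$$
*and $\beta_k>0$ whenever $e_k=e_{k-1}$.*

*Proof.* Define
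$$u_k=\frac{e_k}{\sqrt2}(\cos\varphi_k,\sin\varphi_k,1)^T,\qquad x_1=0,\qquad x_{k+1}=x_k+s_ku_k .$$
The third coordinate and (H1) show that
$$S_{ij}\le\sqrt2M\|x_j-x_i\|. \tag{16}$$
In particular, the points are distinct. Let $N(\varphi)=(\sin\varphi,-\cos\varphi,0)^T$. For $k\ge2$ let $n_k=N((\varphi_{k-1}+\varphi_k)/2)$ and $\chi_k=e_ke_{k-1}$. The addition formulas give
$$\chi_ku_{k-1}-u_k=r_kn_k,\qquad u_k^Tu_{k-1}=\chi_k(1-r_k^2/2),$$
$$n_k^Tu_{k-1}=\chi_kr_k/2,\qquad n_k^Tu_k=-r_k/2 .$$
Set $d_1=-g_1=\eta u_1$ and, for $k\ge2$,
$$d_k=\frac\eta{r_k}u_k,\qquad g_k=\eta\Big[n_k+\Big(t_k-\frac{\chi_kr_k}2\Big)u_{k-1}\Big].$$
Then $\|g_k\|^2=\eta^2(1-r_k^2/4+t_k^2)$, and (14), (15) follow. Moreover,
$$d_k+g_k=\eta\Big[\chi_k\Big(\frac1{r_k}-\frac{r_k}2\Big)+t_k\Big]u_{k-1}.$$
This is (2) with $w_k=0$, and $\beta_k>0$ if $\chi_k=1$.

It remains to construct $f$. For $k\ge2$ we have $\|g_k-\eta N(\varphi_k)\|\le2\eta\theta_k$ and $N(\varphi_k)^Tu_k=0$. So for $2\le i<j$,
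$$\|g_j-g_i\|\le2\eta\big(\min\{1,|\varphi_j-\varphi_i|\}+\theta_i+\theta_j\big),\qquad|g_i^Tu_i|\le2\eta\theta_i .$$
By (H2) and (H3), there is $M'$ such that
$$\|g_j-g_i\|\le M'\omega(S_{ij}),\qquad|g_i^Tu_i|\le M'\omega(s_i). \tag{17}$$
After enlarging $M'$, this also holds for $i=1$, because the $g_k$ are bounded and $S_{1j}\ge s_1$. Put $F(x_k)=\sum_{l\ge k}\delta_l$ and $H(x_k)=g_k$. For $i<j$ and $m\in\{i,j\}$,
$$\begin{aligned}
|F(x_j)-F(x_i)-g_m^T(x_j-x_i)|&\le\sum_{l=i}^{j-1}\big(\delta_l+s_l|g_l^Tu_l|+s_l\|g_m-g_l\|\big)\\
&\le(M+2M')S_{ij}\,\omega(S_{ij}).
\end{aligned}$$
Together with (16) and (17), this verifies the hypotheses of Lemma 3, which gives $f$. $\square$

## 3. Main Results

Throughout, $C$ is the constant of Lemma 2. For a run, $k\ge2$ and $c\in(0,1]$, define
$$\mu_k(c)=\sup\Big\{\frac{\omega^{-1}(c\min\{1,a(I)\})}{|I|}:\ I\text{ admissible},\ k\in I\Big\}.$$
Given $\omega$, these numbers depend only on the lengths $\|d_j\|$ and the signs of the $\beta_j$.

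**Theorem 1.** *Suppose that (a) and (b$_\omega$) hold. Every run satisfies, for all $\varepsilon\in(0,1]$,*
$$\sum_{k\ge2:\ \|g_k\|\ge\varepsilon}\mu_k(\varepsilon^2/C)^2\le\frac{64\Delta}\rho. \tag{18}$$
*Consequently, (3) holds if $\sum_k\mu_k(c)^2=\infty$ for every $c\in(0,1]$.*

*Proof.* Put $z_j=s_{j-1}+s_j$. By (8) and Lemma 1,
$$S(I)\le z(I),\qquad\sum z_j^2\le\frac{4\Delta}\rho,\qquad\sum(z_j^*)^2\le\frac{64\Delta}\rho. \tag{19}$$
Let $\|g_k\|\ge\varepsilon$. Since $\min\{\varepsilon,\varepsilon^2a(I)\}\ge\varepsilon^2\min\{1,a(I)\}$, Lemma 2 gives $\mu_k(\varepsilon^2/C)\le z_k^*$. This proves (18).

No $g_k$ vanishes. So if (3) fails, there is $\varepsilon\in(0,1]$ with $\|g_k\|\ge\varepsilon$ for all $k$, and the full series converges for $c=\varepsilon^2/C$. $\square$

For $\omega(t)=t$, one-element intervals give $\mu_k(c)\ge c\min\{1,1/\|d_k\|\}$. Thus (4) implies (3), which is Theorem 1 of [6]. Longer intervals remove the modulus from the convergence condition.

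**Theorem 2.** *Suppose that (a) holds and that (b$_\omega$) holds for some modulus $\omega$. Consider a run with $\beta_k\ge0$ and $\|d_k\|\le D_k$ for all $k\ge2$, where $1\le D_2\le D_3\le\cdots$. Then, for all $\varepsilon\in(0,1]$,*
$$\sum_{k\ge2:\ \|g_k\|\ge\varepsilon}\frac1{D_k^2}\le\frac1{\varepsilon^2}\Big(2+\frac{256\,\Delta}{\rho\,[\omega^{-1}(\varepsilon/C)]^2}\Big). \tag{20}$$
*In particular, $\sum D_k^{-2}=\infty$ implies (3). The assumptions on $f$ are met by every continuously differentiable function with bounded $L_0$.*

*Proof.* The indices with $D_k>\varepsilon(k-1)$ contribute at most $\varepsilon^{-2}\sum_{j\ge1}j^{-2}\le2\varepsilon^{-2}$.

Let $D_k\le\varepsilon(k-1)$ and $\|g_k\|\ge\varepsilon$. The integer $m=\lceil D_k/\varepsilon\rceil$ satisfies $m\le k-1$ and $m\le2D_k/\varepsilon$. The interval $I=\{k-m+1,\dots,k\}$ is admissible, and monotonicity gives $a(I)\ge m/D_k\ge1/\varepsilon$. By Lemma 2,
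$$z_k^*\ge\frac{S(I)}m\ge\frac{\varepsilon\,\omega^{-1}(\varepsilon/C)}{2D_k}.$$
Square, sum over these $k$, and apply (19). $\square$

Estimate (20) says more than (3). If $D_k=O(\sqrt k)$, the indices with $\|g_k\|\ge\varepsilon$ have a convergent sum of reciprocals, so they have density zero.

The growth hypothesis can also be checked from the parameters, by a product condition of the kind used in [3] for Lipschitz gradients.

**Corollary 1.** *Let $f$ be continuously differentiable with bounded $L_0$. Consider a run with $w_k^Td_{k-1}\le0$ and $0\le\beta_k\le b_k\beta_k^{FR}$, where $b_k\ge1$ and $\sum_k(b_2\cdots b_k)^{-2}=\infty$. Then (3) holds.*

*Proof.* Suppose not. Then $\|g_k\|$ lies between two positive constants. By (2), (7) and (8),
$$\|d_k\|^2\le(1+\sigma_1)^2\|g_k\|^2+(\beta_k\|d_{k-1}\|+2\sigma s_{k-1})^2 .$$
Let $P_1=1$, $P_k=b_2\cdots b_k$, $T_k=\sum_{j\le k}P_j^{-2}$ and $\xi_k=\|d_k\|/(P_k\|g_k\|^2)$. For some constant $Q\ge\xi_1$,
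$$\xi_k^2\le Q^2P_k^{-2}+(\xi_{k-1}+Qs_{k-1}/P_k)^2 .$$
Induction with the triangle inequality in $R^2$, followed by the Cauchy–Schwarz inequality, gives
$$\xi_k\le Q\sqrt{T_k}+Q\sum_{j=2}^k\frac{s_{j-1}}{P_j}\le Q\big(1+\sqrt{\Delta/\rho}\big)\sqrt{T_k}.$$
So $\|d_k\|$ is at most a constant multiple of the nondecreasing sequence $P_k\sqrt{T_k}$. Since $T_k\to\infty$, the Abel–Dini theorem gives $\sum P_k^{-2}/T_k=\infty$. Theorem 2 now yields (3), a contradiction. $\square$

We turn to necessity. Fix $n\ge3$. Let $\mathcal R(\omega)$ be the class of all runs on functions $f:R^n\to R$ satisfying (a) and (b$_\omega$), with any $L$. Let $\mathcal R_+(\omega)$ be the subclass with $\beta_k\ge0$ for all $k$. Call a positive sequence $D=(D_k)_{k\ge2}$ *sufficient* for a class if (3) holds for every run in that class with $\|d_k\|\le D_k$ for all $k\ge2$. Write $A(I)=\sum_{j\in I}1/D_j$.

**Theorem 3.** *Let $n\ge3$, let $D$ be a positive sequence, and let $\omega$ be a modulus.*

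*(i) $D$ is sufficient for $\mathcal R(\omega)$ if and only if*
$$\sum_k\big[\omega^{-1}(c\min\{1,1/D_k\})\big]^2=\infty\quad\text{for every }c\in(0,1].$$

*(ii) $D$ is sufficient for $\mathcal R_+(\omega)$ if and only if*
$$\sum_k\Big[\sup_{I\ni k}\frac{\omega^{-1}(c\min\{1,A(I)\})}{|I|}\Big]^2=\infty\quad\text{for every }c\in(0,1].$$

*(iii) $D$ is sufficient for the classes $\mathcal R_+$ of all moduli if and only if there are $\kappa>0$ and disjoint intervals $I_1,I_2,\dots$ with $A(I_m)\ge\kappa$ and $\sum_m1/|I_m|=\infty$.*

*(iv) If $D$ is nondecreasing, the conditions in (ii) and (iii) are both equivalent to $\sum D_k^{-2}=\infty$.*

*Proof.* The "if" parts of (i) and (ii) follow from Theorem 1, since $a(I)\ge A(I)$. Under the condition in (iii), suppose that (3) fails. Lemma 2 then gives $z(I_m)\ge\kappa'$ for some $\kappa'>0$ and all $m$. Hence $\sum_{j\in I_m}z_j^2\ge\kappa'^2/|I_m|$, which contradicts (19).

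For the "only if" parts it is enough to take $n=3$, since $f$ can be made independent of further variables. Put $\bar a_k=\min\{1,1/D_k\}$. If any one of the three conditions fails, one-element intervals show that $D_k\to\infty$. Hence
$$\eta=\tfrac12\min\{1,\inf_kD_k\}>0.$$
We shall choose signs $e_k$, angles $\theta_k\in[\bar a_k,1]$ and square-summable steps $s_k>0$ satisfying (H1)–(H3). We then apply Lemma 4 with $t_k=0$ and $\delta_k=\rho s_k^2$. Condition (H4) holds because the $s_k$ are bounded. By (14) and (15), the resulting sequence is a run, it violates (3), and
$$\|d_k\|\le2\eta/\bar a_k\le D_k .$$

*Necessity in (i).* Let $y_k=\omega^{-1}(c\bar a_k)$ be square-summable for some $c$. Take $e_k=(-1)^{k+1}$. With the convention $s_0=0$, set for $m\ge1$
$$\theta_{2m}=\theta_{2m+1}=\max\{\bar a_{2m},\bar a_{2m+1}\},$$
$$s_{2m}=\max\{y_{2m},y_{2m+1}\},\qquad s_{2m-1}=2(s_{2m-2}+s_{2m}).$$
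These steps are square-summable. In a string of two or more consecutive steps, every even-indexed step has an odd-indexed neighbor. The even steps therefore total at most half as much as the odd ones, and (H1) holds with $M=3$.

For $j\in\{2m,2m+1\}$ we have $\min\{s_{j-1},s_j\}=s_{2m}=\omega^{-1}(c\theta_j)$, which gives (H2). Finally, $\varphi_k=0$ for odd $k$ and $\varphi_k=-\theta_k$ for even $k$. So (H3) follows from (H2).

*Necessity in (ii).* Choose $c$ for which the series converges, and let $y_k$ be the supremum in its $k$-th term. Summing over $k\in I$ shows that
$$c\min\{1,A(I)\}\le\omega(y(I))\quad\text{for every interval }I. \tag{21}$$
We show that any nonnegative square-summable $y$ with property (21) produces a nonconvergent run in $\mathcal R_+(\omega)$. Note that (21) itself forces $y_k>0$ and $D_k\to\infty$.

Take $e_k=1$, $\theta_k=\bar a_k$ and $s_k=y_k+y_{k+1}$, where $y_1=0$. Condition (H1) is trivial. Since $y_j\le\min\{s_{j-1},s_j\}$, (21) with $I=\{j\}$ gives (H2). For $I=\{i+1,\dots,j\}$ we have $0\le\varphi_j-\varphi_i\le A(I)$ and $y(I)\le S_{ij}$, which gives (H3). All $\beta_k$ are positive by Lemma 4.

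*Necessity in (iii).* Suppose that the condition fails. Fix $m\ge1$ and put $\kappa=2^{-m-2}$. Call $k$ exceptional if $1/D_k\ge\kappa$; there are finitely many such indices. Cut $\{2,3,\dots\}$ into consecutive blocks $J$, closing each block as soon as $A(J)\ge\kappa$. The last block may be infinite.

Let $y_k^{(m)}=1/|J|$ on each finite block $J$ and $y_k^{(m)}=0$ on an infinite block, and add $1$ at every exceptional index. By assumption, $\sum1/|J|<\infty$ over the finite blocks, so $y^{(m)}$ is square-summable. Moreover,
$$A(I)\ge2^{-m}\quad\Longrightarrow\quad y^{(m)}(I)\ge1 .$$
This is clear if $I$ contains an exceptional index. Otherwise $A(I\cap J)<2\kappa$ for every block $J$. Then $I$ meets at least three blocks, and so contains a whole finite block.

Choose $\varepsilon_m\in(0,1]$ with $\sum_m\varepsilon_m\|y^{(m)}\|_{\ell^2}<\infty$, and define
$$y=\sum_{m\ge1}\varepsilon_my^{(m)},\qquad\omega(t)=\frac t2+\frac12\sum_{m\ge1}2^{-m}\min\Big\{1,\frac t{\varepsilon_m}\Big\}.$$
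Then $y$ is square-summable and $\omega$ is a modulus. Given $I$, let $m\ge1$ be the least integer with $2^{-m}\le A(I)$. Then $y(I)\ge\varepsilon_m$, and
$$\omega(y(I))\ge2^{-m-1}\ge\tfrac14\min\{1,A(I)\}.$$
This is (21), so $D$ is not sufficient for this $\mathcal R_+(\omega)$.

*Proof of (iv).* If $\sum D_k^{-2}=\infty$, Theorem 2 applied to $\max\{1,D_k\}$ shows that $D$ is sufficient for every $\mathcal R_+(\omega)$. If the series converges, $y_k=1/D_k$ satisfies (21) with $c=1$ for every modulus, so $D$ is sufficient for none. $\square$

**Remark.** Neither of the extra hypotheses in Theorem 2 can be dropped. Let $\omega(t)=t^\nu$ with $0<\nu<1$. By (i), the bound $D_k=\sqrt k$ is not sufficient when negative $\beta_k$ are allowed.

For monotonicity, let $D_k=k$, except that $D_{2^j}=\sqrt j$ for $j\ge1$. Then $\sum D_k^{-2}=\infty$, while $y_k=1/k+D_k^{-1/\nu}$ is square-summable. An interval containing two powers of $2$ has $y(I)\ge1/2$. Any other interval has $A(I)\le y(I)+y(I)^\nu$. Thus (21) holds with $c=1/2$, and $D$ is not sufficient for $\mathcal R_+(\omega)$.

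The choice of line search matters as well.

**Theorem 4.** *Let $0<\nu<1$ and $0<c_1<c_2<1$. There are a function on $R^3$ satisfying (a) and (b$_\omega$) with $\omega(t)=t^\nu$, and a descent sequence (1), (2) with $w_k=0$, $\beta_k>0$ and $\|d_k\|=O(\sqrt k)$, such that the strong Wolfe conditions*
$$f(x_{k+1})-f(x_k)\le c_1\alpha_kg_k^Td_k,\qquad|g_{k+1}^Td_k|\le c_2|g_k^Td_k|$$
*hold for all $k$, but $\inf_k\|g_k\|>0$.*

*Proof.* We use Lemma 4 with $\eta=1$, $e_k=1$ and
$$\begin{array}{llll}
s_k=k^{-1/(2\nu)},&\theta_k=k^{-1/2},&t_k=0&\text{for odd }k,\\[2pt]
s_k=k^{-1/2},&\theta_k=\tfrac13c_2k^{-1/2},&t_k=r_k&\text{for even }k.
\end{array}$$
Let $\tau_1=1$, let $\tau_k$ be the right side of (15) for $k\ge2$, and put $\delta_k=\tau_ks_k$. For odd $k$ we have $\frac13k^{-1/2}\le\tau_k\le k^{-1/2}$. For even $k$ we have $0<\tau_k=r_k^3/4\le k^{-3/2}$. Since $\nu<1$, it follows that $\sum\delta_k<\infty$.

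Condition (H1) is trivial. Conditions (H2) and (H4) follow from $s_k^\nu\ge k^{-1/2}$. For $j=i+1$, (H3) follows from (H2). For $j\ge i+2$, every odd $k\in[i,j-1]$ has an even neighbor $k'$ in that range, and $k^{-1/2}\le\sqrt2s_{k'}$. Hence
$$\varphi_j-\varphi_i\le\sum_{k=i}^{j-1}k^{-1/2}\le(1+2\sqrt2)S_{ij},$$
which gives (H3).

Lemma 4 yields a descent sequence with $\beta_k>0$, $\|g_k\|\ge1/2$ and $\|d_k\|\le6\sqrt k/c_2$. The first Wolfe condition holds because $f(x_{k+1})-f(x_k)=-\tau_ks_k=\alpha_kg_k^Td_k$. The second reads $t_{k+1}\le c_2\tau_k$. It is trivial for even $k$, and for odd $k$ we have $t_{k+1}\le\theta_{k+1}\le\frac13c_2k^{-1/2}\le c_2\tau_k$. $\square$

## 4. Discussion

For descent methods satisfying (5)–(7), the smoothness needed for convergence depends on the sign of $\beta_k$. With free signs, the permitted growth of $\|d_k\|$ shrinks as the modulus of the gradient worsens. With nonnegative parameters and a nondecreasing bound, it is the same for all moduli. By Theorem 4, the strong Wolfe conditions lack this property, so the line search of [6] has an advantage that the Lipschitz theory does not reveal.

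As in [6], descent is a hypothesis, and it has to be verified or enforced for a particular formula. The necessity statements concern functions bounded below in three or more variables, and our examples need not have bounded level sets. We have not determined whether the conditions of Theorem 3 remain necessary for $n=2$ or for bounded level sets.

## References

[1] D. Azagra, C. Mudarra, $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces, arXiv:1912.13317.

[2] E.M.L. Beale, A derivation of conjugate gradients, In: *Numerical Methods for Nonlinear Optimization* (Ed. F.A. Lootsma), Academic Press, London (1972), 39-43.

[3] Y.H. Dai, Convergence analysis of nonlinear conjugate gradient methods, In: *Optimization and Regularization for Computational Inverse Problems and Applications*, Springer, Berlin (2010).

[4] Y.H. Dai, Y.X. Yuan, Convergence of three-term conjugate gradient methods, *Mathematica Numerica Sinica*, **21** (1999), 355-362.

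[5] Y.H. Dai, J.Y. Han, G.H. Liu, D.F. Sun, H.X. Yin, Y.X. Yuan, Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.*, **10** (2000), 345-358.

[6] S.Q. Du, Y.Y. Chen, Global convergence properties of three-term conjugate gradient method with new Wolfe-type line search, *Int. J. Pure Appl. Math.*, **13** (2004), 417-426.

[7] R. Fletcher, C.M. Reeves, Function minimization by conjugate gradients, *Comput. J.*, **7** (1964), 149-154.

[8] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21-42.

[9] G. Glaeser, Étude de quelques algèbres tayloriennes, *J. Analyse Math.*, **6** (1958), 1-124.

[10] G.H. Hardy, J.E. Littlewood, A maximal theorem with function-theoretic applications, *Acta Math.*, **54** (1930), 81-116.

[11] B. Li, T. Ni, Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930.

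[12] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Math. Programming*, **12** (1977), 241-254.

[13] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, In: *Numerical Analysis*, Lecture Notes in Math., **1066**, Springer, Berlin (1984), 122-141.
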